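\documentclass[oneside,leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\ball}{\mathbb{B}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{A short proof of the uniformity of strong subregularity\\ on compact sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits a theorem of T. Roubal \cite{R2025} on the uniformity of
strong metric subregularity over compact sets. We prove its principal
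assertion, on subregularity \emph{around} the reference point, under the
original assumptions, using one convergent subsequence and one triangle
inequality. Its second assertion, on subregularity \emph{at} the reference
point, is false as stated: the constant can be chosen uniformly, but the
neighborhood cannot. We give a counterexample, recover the assertion under an
additional assumption, and show that every mapping violating this assumption
produces a counterexample. The results are applied to solution trajectories of
parametric inclusions.
\end{abstract}

\section{Introduction}

Strong metric subregularity bounds the error of an approximate solution of an
inclusion by a multiple of its residual, e.g., \cite{CDK2018,DR2014}. Following
their work on the semismooth$^*$ Newton method \cite{GO2021}, H. Gfrerer and
J. V. Outrata \cite{GO2022} introduced a version in which the bound holds at all
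points of the graph near the reference point. Path-following methods, e.g.,
\cite{DKRV2013,RV2024}, need such bounds with constants independent of a
parameter. For metric regularity and strong regularity, uniformity on compact
sets was studied in \cite{CPR2019}. For strong subregularity around the
reference point, it was established by T. Roubal
\cite[Theorem 3.2]{R2025}; see also \cite[Section 4]{RV2024}.

Our purpose is to simplify the proof of this last theorem. The argument in
\cite{R2025} starts from a perturbation theorem for mappings whose values are
truncated by a ball. It then adjusts several radii to fit that theorem, removes
the truncation by distinguishing two cases, moves the centers of the balls, and
passes to a finite subcovering. The proof below needs none of these steps and
relies on no auxiliary result. Since we do not truncate the values, only the
base point of the subregularity inequality has to be kept near the reference
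point, and along a convergent sequence this is automatic.

Both ingredients are known. The estimate is the usual one behind the stability
of strong subregularity under calm perturbations, see
\cite[Section 2]{CDK2018} and \cite[Section 3I]{DR2014}. Sequential compactness
was used by I. Mehrabinezhad, R. Pini, and A. Uderzo
\cite[Theorem 4.8]{MPU2018} to obtain uniform strong regularity along a
trajectory.

The theorem in \cite{R2025} has two conclusions, labeled (iii) and (iv), and the
proof is written out there only for (iii). We prove (iii) in full. Conclusion
(iv) cannot be proved, because it already fails for the equation $|x|=t$. After
fixing the terminology in Section 2, we give in Section 3 the proof of (iii),
the counterexample, a corrected form of (iv), and the consequences for solution
trajectories. Statements and numbering quoted from \cite{R2025} refer to its
arXiv version.

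\section{Preliminaries}

In what follows, $X$ and $Y$ are normed spaces, not necessarily complete, and
$P$ is a metric space. We write $\ball_X[x,r]$ for the closed ball in $X$ with
center $x$ and radius $r$, and similarly in $Y$ and $P$. For $y\in Y$ and
$A\subset Y$ we put $\dist(y,A):=\inf_{v\in A}\|y-v\|$, with
$\inf\emptyset=\infty$. A set-valued mapping $F:X\tto Y$ has the graph
$\gph F:=\{(x,y): y\in F(x)\}$.

Items (i) and (ii) below are the properties used in \cite{R2025}. Item (iii) is
needed only for the correction of the second conclusion.

\begin{definition}\label{defSubreg}
Let $F:X\tto Y$, $(\bx,\by)\in\gph F$, and $\kappa>0$. The mapping $F$ is called
\begin{enumerate}
\item[(i)] \emph{strongly (metrically) subregular at} $(\bx,\by)$ with the
constant $\kappa$ if, for some \emph{radius} $r>0$,
\[
\|u-\bx\|\le\kappa\dist(\by,F(u))\quad\text{for each}\quad u\in\ball_X[\bx,r];
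\]
\item[(ii)] \emph{strongly (metrically) subregular around} $(\bx,\by)$ with the
constant $\kappa$ and the neighborhoods $\ball_X[\bx,a]$ and $\ball_Y[\by,b]$,
where $a,b>0$, if it is strongly subregular with the constant $\kappa$ at each
\[
(x,y)\in\gph F\cap\big(\ball_X[\bx,a]\times\ball_Y[\by,b]\big);
\]
\item[(iii)] strongly subregular around $(\bx,\by)$ \emph{with a common radius}
if (ii) holds for some $\kappa,a,b$ and one radius $r>0$ serves for all these
points $(x,y)$.
\end{enumerate}
When the constants are not named, we mean that suitable ones exist.
\end{definition}

Each property persists when $\kappa$ is increased or $a,b,r$ are decreased. Note
that the radius in (ii) may depend on $(x,y)$, as is also pointed out in the
proof of \cite[Proposition 3.4]{R2026}.

\begin{remark}\label{remRadius}
Property (iii) holds if and only if there are $\kappa,\delta>0$ such that
\begin{equation}\label{eqTwoPoint}
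\|u-x\|\le\kappa\|v-y\|\quad\text{for all}\quad
(x,y),(u,v)\in\gph F\cap\big(\ball_X[\bx,2\delta]\times\ball_Y[\by,2\delta]\big).
\end{equation}
Indeed, (iii) gives \eqref{eqTwoPoint} with $2\delta:=\min\{a,b,r/2\}$.
Conversely, take $a=b=\delta$ and $r:=\min\{\delta,\kappa\delta\}$. Let $(x,y)$
be as in (ii), $u\in\ball_X[x,r]$, and $v\in F(u)$. If $\|v-y\|\le\delta$, then
\eqref{eqTwoPoint} applies. Otherwise $\|u-x\|\le\kappa\delta<\kappa\|v-y\|$.
In particular, (iii) holds if $F$ is strongly regular, that is, if $F^{-1}$ has
a single-valued Lipschitz localization around $(\by,\bx)$. Unlike strong
regularity, (iii) does not require $y\in F(x)$ to be solvable for all $y$ near
$\by$.
\end{remark}

\section{Uniformity of strong subregularity}

We begin with the principal assertion of \cite[Theorem 3.2]{R2025}, keeping its
assumptions and its labels.

\begin{theorem}\label{thmAround}
Let $F:X\tto Y$, let $f:P\times X\to Y$ be continuous, and put
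$G_t:=f(t,\cdot)+F$ for $t\in P$. Suppose that every point $(t,\bx)$ of a
compact set $\Omega\subset P\times X$ has the following properties:
\begin{enumerate}
\item[\rm (i)] $G_t$ is strongly subregular around $(\bx,0)$;
\item[\rm (ii)] given $\mu>0$, there is $\alpha>0$ such that
$f(s,\cdot)-f(t,\cdot)$ is Lipschitz on $\ball_X[\bx,\alpha]$ with the constant
$\mu$ whenever $s\in\ball_P[t,\alpha]$.
\end{enumerate}
Then:
\begin{enumerate}
\item[\rm (iii)] there exist $\kappa,a,b>0$ such that, for all
$(t,\bx)\in\Omega$, $G_t$ is strongly subregular around $(\bx,0)$ with the
constant $\kappa$ and the neighborhoods $\ball_X[\bx,a]$ and $\ball_Y[0,b]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that (iii) fails. Taking $\kappa=n$ and $a=b=1/n$, we find
$(t_n,\bx_n)\in\Omega$ and $(x_n,y_n)\in\gph G_{t_n}$, with $x_n-\bx_n\to0$ and
$y_n\to0$, such that $G_{t_n}$ is not strongly subregular at $(x_n,y_n)$ with
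the constant $n$. By compactness, we may let $n$ run through a subsequence along
which $(t_n,x_n)\to(t,\bx)\in\Omega$. At this point, take a constant $\kappa$
from (i), and take $\alpha$ from (ii) for $\mu:=1/(2\kappa)$.

Put $g_n:=f(t_n,\cdot)-f(t,\cdot)$, so that $G_{t_n}=g_n+G_t$. The points
$(x_n,y_n-g_n(x_n))$ lie in $\gph G_t$ and tend to $(\bx,0)$, because $f$ is
continuous. Hence, for all large $n$, the mapping $G_t$ is strongly subregular
at $(x_n,y_n-g_n(x_n))$ with the constant $\kappa$ and some radius $r_n$, while
$t_n\in\ball_P[t,\alpha]$ and $x_n\in\ball_X[\bx,\alpha/2]$. For such $n$ and
$\|u-x_n\|\le\min\{r_n,\alpha/2\}$ we get
\begin{equation}\label{eqMain}
\begin{aligned}
\|u-x_n\|&\le\kappa\dist\big(y_n-g_n(x_n),G_t(u)\big)\\
&\le\kappa\dist\big(y_n,G_{t_n}(u)\big)+\kappa\|g_n(u)-g_n(x_n)\|\\
&\le\kappa\dist\big(y_n,G_{t_n}(u)\big)+\tfrac12\|u-x_n\|.
\end{aligned}
\end{equation}
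So $G_{t_n}$ is strongly subregular at $(x_n,y_n)$ with the constant $2\kappa$,
which is a contradiction once $n\ge2\kappa$.
\end{proof}

Under the same assumptions, \cite[Theorem 3.2]{R2025} also asserts the following
(the constant is printed there once as $\kappa$ and once as $\kappa'$):
\begin{enumerate}
\item[(iv)] \emph{there exist $\kappa,c>0$ such that, for all
$(t,\bx)\in\Omega$, $G_t$ is strongly subregular at $(\bx,0)$ with the constant
$\kappa$ and the radius $c$.}
\end{enumerate}
The uniformity of the constant is contained in (iii): take $(x,y)=(\bx,0)$ in
Definition \ref{defSubreg}(ii). The next example shows that a uniform radius
need not exist.

\begin{example}\label{exAbs}
We use the absolute value, a standard example of a mapping which is strongly
subregular but not strongly regular. Let $X=Y=\mathbb{R}$, $P=[0,1]$, and
\[
f(t,x):=-t,\qquad F(x):=\{|x|\},\qquad \Omega:=\{(t,t):t\in[0,1]\}.
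\]
Then $G_t(x)=\{|x|-t\}$ and $0\in G_t(t)$. The equality
$\big||u|-|x|\big|=|u-x|$ holds for all $u$ if $x=0$, and for $|u-x|\le|x|$ if
$x\ne0$. Thus $G_t$ is strongly subregular with the constant $1$ at every point
of its graph, and (i) holds. Condition (ii) holds because
$f(s,\cdot)-f(t,\cdot)$ is constant.

Given $c>0$, put $t:=\min\{1,c/2\}$ and $u:=-t$. Then $u\in\ball_X[t,c]$, but
\[
|u-t|=2t>0\quad\text{and}\quad\dist(0,G_t(u))=0.
\]
Hence (iv) fails, even if the constant is allowed to depend on $t$.
\end{example}

The same data contradict \cite[Theorem 3.3]{R2025}, where (iv) is claimed with
``at'' in place of ``around'' in (i). With $x(t):=t$ and $p(t):=0$, they also
contradict \cite[Theorem 3.4(iv)]{R2025}. The perturbation result
\cite[Proposition 2.1]{R2025}, on which these statements are based, keeps $\bx$
fixed and gives no control of the radius at nearby points. Once such control is
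assumed, \eqref{eqMain} yields (iv) as well.

\begin{theorem}\label{thmAt}
In the setting of Theorem \ref{thmAround}, suppose that for each
$(t,\bx)\in\Omega$ condition {\rm (i)} holds with a common radius, which may
depend on $(t,\bx)$. Then {\rm (iv)} holds.
\end{theorem}

\begin{proof}
Otherwise there are $(t_n,x_n)\in\Omega$ such that $G_{t_n}$ is not strongly
subregular at $(x_n,0)$ with the constant $n$ and the radius $1/n$. Along a
subsequence, $(t_n,x_n)\to(t,\bx)\in\Omega$. At this point, take a constant
$\kappa$ and a common radius $r$ from (i), and take $\alpha$ from (ii) for
$\mu:=1/(2\kappa)$. The derivation of \eqref{eqMain} applies with $y_n:=0$ and
$r_n:=r$. So, for all large $n$, the mapping $G_{t_n}$ is strongly subregular at
$(x_n,0)$ with the constant $2\kappa\le n$ and the radius
$\min\{r,\alpha/2\}\ge1/n$, a contradiction.
\end{proof}

For a particular $\Omega$, such as a finite one, (iv) may hold without the
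additional assumption. The assumption is nevertheless sharp in the following
sense: any mapping which violates it can replace the absolute value in a
counterexample.

\begin{proposition}\label{propSharp}
Let $F:X\tto Y$ be strongly subregular around $(\bx,0)$, but not with a common
radius. Put $P:=Y$ and $f(t,x):=-t$. Then there is a compact set
$\Omega\subset P\times X$ containing $(0,\bx)$ for which the assumptions of
Theorem \ref{thmAround} hold and {\rm (iv)} fails.
\end{proposition}

\begin{proof}
As there is no common radius, for each $n$ we can choose
$(x_n,y_n)\in\gph F\cap(\ball_X[\bx,1/n]\times\ball_Y[0,1/n])$ at which $F$ is
not strongly subregular with the constant $n$ and the radius $1/n$. From some
index $N$ on, these points are interior to the product of balls in Definition
\ref{defSubreg}(ii), so $F$ is strongly subregular around each of them. The set
\[
\Omega:=\{(0,\bx)\}\cup\{(y_n,x_n):n\ge N\}
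\]
is compact, and (i) and (ii) hold because $G_t=F-t$. For any $\kappa,c>0$, the
requirement in (iv) fails at $(y_n,x_n)$ when $n\ge\max\{N,\kappa,1/c\}$.
\end{proof}

Finally, we turn to a continuous solution $x(\cdot)$ of the parametric inclusion
\[
p(t)\in f(t,x(t))+F(x(t)),\qquad t\in[0,T].
\]
The statement below consists of \cite[Theorem 3.4(iii)]{R2025} and a corrected
form of \cite[Theorem 3.4(iv)]{R2025}.

\begin{theorem}\label{thmPath}
Let $T>0$, $P:=[0,T]$, and $F:X\tto Y$. Let $f:P\times X\to Y$, $x:P\to X$, and
$p:P\to Y$ be continuous. Suppose that, for each $t\in P$, the mapping
$G_t:=f(t,\cdot)+F$ is strongly subregular around $(x(t),p(t))$ and condition
{\rm (ii)} of Theorem \ref{thmAround} holds at $(t,x(t))$. Then there exist
$\kappa,a,b>0$ such that every $G_t$ is strongly subregular around $(x(t),p(t))$
with the constant $\kappa$ and the neighborhoods $\ball_X[x(t),a]$ and
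$\ball_Y[p(t),b]$.

If, in addition, each $G_t$ is strongly subregular around $(x(t),p(t))$ with a
common radius, then there exist $\kappa',c>0$ such that every $G_t$ is strongly
subregular at $(x(t),p(t))$ with the constant $\kappa'$ and the radius $c$.
\end{theorem}

\begin{proof}
Use Theorems \ref{thmAround} and \ref{thmAt} for the compact set
$\Omega:=\{(t,x(t)):t\in P\}$ and the continuous mapping
$(t,u)\mapsto f(t,u)-p(t)$. Subtracting $p(t)$ does not change the Lipschitz
constants in (ii).
\end{proof}

\section{Conclusion}

The uniformity of strong subregularity around the reference point follows from
sequential compactness and the single estimate \eqref{eqMain}. What becomes
uniform is the constant, together with the size of the set of base points at
which it is valid. The radius of the ball on which the subregularity inequality
holds may still shrink to zero, as happens when two branches of solutions meet.
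An application that needs an error bound on a tube of fixed width about a
trajectory therefore requires a further assumption, such as the one in Theorem
\ref{thmAt}.

\end{document}
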